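# Gradient Descent Learns Narrow Two-layer Neural Networks in $\log^2(1/\epsilon)$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda, Chinot and Suzuki proved that gradient descent on a smooth two-layer network reaches expected classification error $\epsilon$ when a neural tangent model separates the data with margin $\rho$. Later work made the width polylogarithmic and the sample size nearly optimal, but at such widths the iteration bound has remained $\tilde O(\rho^{-2}\epsilon^{-1})$. We reduce it exponentially under the same assumptions. With learning rates fixed before the data are seen, and without momentum, $\rho^{-3/2-o(1)}\log^2(1/\epsilon)$ iterations suffice, at logarithmic width and with $O(\rho^{-2}\epsilon^{-1}\log(1/\epsilon))$ samples. The dependence on $\epsilon$ is essentially optimal: at polylogarithmic width, every predetermined schedule needs $\Omega\big((\log(1/\epsilon)/\log\log(1/\epsilon))^2\big)$ iterations in the worst case to reach training error $\epsilon$. If the learning rate may depend on the current iterate, $O(\rho^{-2})$ iterations suffice for every $\epsilon$.

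## 1 Introduction

Networks trained with the logistic loss need much less over-parameterization than analyses of the squared loss suggest. Nitanda, Chinot and Suzuki [1] explained this by replacing positivity of the neural tangent kernel with separability by a neural tangent model. Their theorem bounds three resources: the width $m$, the sample size $n$ and the number of iterations $T$. The first two bounds have since been improved greatly. This paper concerns the third.

**Our contributions.** We keep the network, loss, initialization and assumptions of [1], and only allow the learning rate to vary with time. A schedule is *predetermined* if it depends on the problem constants and the target accuracy, but not on the sample or the iterates.

**Theorem 1 (Informal).** *Suppose that a neural tangent model separates the data distribution with margin $\rho$. Let $m^{-\beta}$ be the output scale, where $\beta\in[0,1)$, and let*
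$$n=\Theta(\rho^{-2}\epsilon^{-1}\log(1/\epsilon)),\qquad m=\Omega(\rho^{-2}\log n),\qquad m^{1-\beta}=\Omega(\rho^{-2}\log(1/\epsilon)).$$
*With high probability, the last iterate of gradient descent has expected classification error at most $\epsilon$ after*

*(i) $T=O_a(\rho^{-3/2-a}\log^2(1/\epsilon))$ iterations of a predetermined schedule, for any fixed $a>0$, or*

*(ii) $T=O(\rho^{-2})$ iterations with normalized learning rates.*

*Conversely, for a constant margin, any predetermined schedule that guarantees training error $\epsilon$ has $T=\Omega\big(\log^2(1/\epsilon)/\log^2(m+\log(1/\epsilon))\big)$. A constant learning rate needs $T=\Omega(1/(m\epsilon))$.*

At polylogarithmic width, the worst-case number of iterations is therefore of order $1/\epsilon$ for a constant rate (up to logarithms), of order $\log^2(1/\epsilon)$ for a predetermined schedule (up to iterated logarithms), and independent of $\epsilon$ for adaptive rates.

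**Table 1.** Sufficient resources for expected error $\epsilon$ with full-batch gradient descent. The rows for [1] and this work take $\beta=0$. The other two take $\beta=1/2$, for which our width is $O(\rho^{-4}\log^2(1/\epsilon))$.

| | Activation | Learning rate | $m$ | $n$ | $T$ |
|---|---|---|---|---|---|
| Nitanda et al. [1] | smooth | constant | $\tilde O(\rho^{-2}\epsilon^{-3/2})$ | $\tilde O_\rho(\epsilon^{-2})$ | $\tilde O(\rho^{-2}\epsilon^{-1})$ |
| Ji, Telgarsky [2] | ReLU | constant | $\tilde O(\rho^{-8})$ | $\tilde O(\rho^{-4}\epsilon^{-2})$ | $\tilde O(\rho^{-2}\epsilon^{-1})$ |
| Taheri, Thrampoulidis [3] | smooth | constant | $O(\rho^{-4}\log^4 n)$ | $\tilde O(\rho^{-2}\epsilon^{-1})$ | $\tilde O(\rho^{-2}\epsilon^{-1})$ |
| **This work** | smooth | predetermined | $O(\rho^{-2}\log n)$ | $O(\rho^{-2}\epsilon^{-1}\log\frac1\epsilon)$ | $\rho^{-3/2-o(1)}\log^2\frac1\epsilon$ |
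| **This work** | smooth | normalized | $O(\rho^{-2}\log n)$ | $O(\rho^{-2}\epsilon^{-1}\log\frac1\epsilon)$ | $O(\rho^{-2})$ |

**Related work.** Polylogarithmic width was obtained for ReLU networks in [2, 4], and its dependence on the margin was reduced in [5, 6]. The closest result for smooth activations is [3], which bounds the test loss in expectation through algorithmic stability. Nearly optimal sample sizes for ReLU networks appear in [7, 8]. The optimization rates in these papers are of order $1/T$. Wu et al. [9] obtain loss $\tilde O(1/T^2)$ with a large constant learning rate, provided that $T=\Omega(n)$ and the width grows with the rate.

Faster rates are known for linearly separable data. For logistic regression, Kale et al. [10] give a predetermined schedule with loss $\exp(-\Omega(T^{1/3}))$. Their recursion takes about $\rho^{-2}\log^3(1/\epsilon)$ iterations. Linear models are a special case of our setting, so Theorem 1(i) improves both exponents. Gong and Li [11] give a polylogarithmic bound for linear models with learning rate $1/\epsilon$, with an exponent that depends on the margin and the rank of the data. Zhang et al. [12] show that large adaptive rates reach any accuracy in $O(\rho^{-2})$ iterations. Theorem 1(ii) carries their idea over to neural tangent separability at logarithmic width. Our main results are part (i) and the lower bound.

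**Other related work.** Chebyshev learning rates for quadratics go back to Young [13], and their stable ordering is studied in [14, 15]. Kelner et al. [16] interleave long and short steps recursively. For general smooth convex functions, the silver schedule [17] has rate about $T^{-1.2716}$, which is optimal among predetermined schedules [18]. With a comparator of norm $1/\rho$, that rate gives about $\rho^{-1.573}$ iterations for constant accuracy. We obtain a smaller exponent by using the multiplicative stability of the logistic Hessian, a property exploited in [19, 20].

## 2 Preliminary

### 2.1 Problem Setting

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\nu$ on $\mathbb R^d\times\{-1,1\}$. For $\Theta=(\theta_r)_{r=1}^m$ and fixed signs $a_r$, put
$$f_\Theta(x)=\frac1{m^\beta}\sum_{r=1}^m a_r\sigma(\theta_r^\top x),\qquad \mathcal L(\Theta)=\frac1n\sum_{i=1}^n l(y_if_\Theta(x_i)),\qquad l(z)=\log(1+e^{-z}).$$
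Gradient descent is the iteration
$$\Theta^{(t+1)}=\Theta^{(t)}-\eta_t\nabla_\Theta\mathcal L(\Theta^{(t)}),\qquad \eta_t>0 .$$
An example is misclassified when $yf_\Theta(x)\le0$. Norms are Euclidean or operator norms, and $\|x\|_H^2=x^\top Hx$.

### 2.2 Functional Gradient

Let $g(z)=-l'(z)=1/(1+e^z)$. As in [1], we use the $L_1$-norm of the functional gradient,
$$G(\Theta)=\frac1n\sum_{i=1}^n g(y_if_\Theta(x_i)).$$
We have $0<l''\le g\le l$. The logarithms of $l$, $g$ and $l''$ are all $1$-Lipschitz.

## 3 Brief Review of Polynomial Methods

On a quadratic with Hessian $H$, steps $h_1,\dots,h_k$ multiply the gradient by $P(H)$, where $P(\lambda)=\prod_t(1-h_t\lambda)$. Acceleration comes from polynomials that are bounded on $[0,1]$ while $\sum_th_t$ is of order $k^2$. We use the Fejér polynomial
$$F(x)=\prod_{i=1}^{b-1}(1-c_ix)=\frac{1-T_b(1-2x)}{2b^2x},\qquad c_i=\frac1{\sin^2(\pi i/b)}\in[1,b^2],\tag{1}$$
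where $T_b$ is the Chebyshev polynomial of degree $b$.

For a network, the Hessians at different iterates do not commute and may be indefinite. A long step can then amplify errors made by earlier steps. We control this by placing shorter steps on both sides of every long one.

## 4 Global Convergence Analysis of the Gradient Method

We use three of the four conditions of [1], with their original labels. The tail condition (A2) on the initialization is not needed.

**Assumption 1.**

**(A1)** Inputs satisfy $\|x\|\le1$. The activation is $\mathcal C^2$, with $|\sigma'|\le K_1$ and $|\sigma''|\le K_2$.

**(A3)** The width $m$ is even. For $r\le m/2$, the vectors $\theta_r^{(0)}$ are independent with law $\mu_0$, and $\theta^{(0)}_{r+m/2}=\theta_r^{(0)}$, $a_r=1$, $a_{r+m/2}=-1$.

**(A4)** There are $\rho>0$ and a measurable map $v$ from $\mathbb R^d$ to its unit ball such that $y\,\mathbb E_{\theta\sim\mu_0}[\sigma'(\theta^\top x)\,x^\top v(\theta)]\ge\rho$ on the support of $\nu$.

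Fix $a\in(0,1/2)$. In the upper bounds, $C$ and $c$ denote positive constants that depend only on $a$. Put
$$\gamma=\frac{\rho}{4K_1}\le\frac14,\qquad \kappa=\frac{K_2}{K_1^2m^{1-\beta}},\qquad \alpha_t=K_1^2m^{1-2\beta}\eta_t .$$

### 4.1 The Predetermined Schedule

Choose an integer $b$, depending only on $a$, so large that $\Lambda=b^2/10$ satisfies $\Lambda\ge4b$ and $\Lambda^{1/2+a}\ge3b$. Let $\tau_j=\Lambda^j$. Define finite sequences by $W_0=(1)$ and
$$W_j=\big(W_{j-1}^2,\ c_1\tau_{j-1},\ W_{j-1}^2,\ c_2\tau_{j-1},\ \dots,\ c_{b-1}\tau_{j-1},\ W_{j-1}^2\big),\tag{2}$$
where $W^2$ denotes two consecutive copies of $W$. Let $J$ be the largest integer with $\tau_J\le\gamma^{-(1-a)}$. Write $\tau=\tau_J$ and $W_J=(h_1,\dots,h_k)$.

A *block with base rate $\alpha$* consists of $k$ iterations with rescaled rates $\alpha h_1,\dots,\alpha h_k$. For constants $c_0,C_2$ chosen in the proof, set
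$$q=\log\frac{C_2}\epsilon,\qquad R=\Big\lceil\frac{76\,q}{c_0\gamma^2\tau}\Big\rceil,\qquad E=\Big\lceil\log_2\frac q{\gamma\epsilon}\Big\rceil .$$
The schedule has epochs $\ell=0,\dots,E-1$. Epoch $\ell$ consists of $2R$ blocks with base rate $c_0\gamma2^\ell$.

### 4.2 Main Results

For $\epsilon\in(0,1/2)$, $\delta\in(0,1)$ and a sufficiently large $C$, our width condition is
$$m\ge\frac{16K_1^2}{\rho^2}\log\frac{2n}\delta,\qquad m^{1-\beta}\ge\frac{CK_2}{\rho^2}\log\frac1\epsilon .\tag{3}$$
The first inequality is the one in [1]. It only serves to transfer the margin to the sampled hidden units, and it can be dropped when $\mu_0$ is a point mass.

**Theorem 2 (Global Convergence).** *Suppose that Assumption 1 and (3) hold. The schedule of Section 4.1 has length*
$$T\le C\,(K_1/\rho)^{3/2+2a}\log^2(1/\epsilon).$$
*With probability at least $1-\delta/2$ over the initialization, it gives $\mathcal L(\Theta^{(T)})\le\epsilon$ and*
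$$\max_{t\le T}\|\Theta^{(t)}-\Theta^{(0)}\|\le Cm^{\beta-1/2}\rho^{-1}\log(1/\epsilon).\tag{4}$$

Adaptive rates remove the dependence of $T$ on $\epsilon$.

**Theorem 3.** *Suppose that Assumption 1 and (3) hold. Use the rates*
$$\eta_t=\frac{m^{2\beta-1}\log(6/\epsilon)}{K_1^2\,G(\Theta^{(t)})},$$
*and stop at the first $T$ with $G(\Theta^{(T)})\le\epsilon$. With probability at least $1-\delta/2$, we have $T\le80K_1^2/\rho^2$ and (4) holds.*

Both methods generalize at a fast rate.

**Theorem 4 (Generalization Bound).** *Suppose that Assumption 1 and (3) hold, and that*
$$n\ge\frac C\epsilon\Big(\frac{K_1^2}{\rho^2}\log\frac1\epsilon+\log\frac2\delta\Big).$$
*Run either method with target $\epsilon^2$ in place of $\epsilon$. With probability at least $1-\delta$ over the initialization and the sample,*
$$\mathbb P_{(X,Y)\sim\nu}[Yf_{\Theta^{(T)}}(X)\le0]\le C\epsilon .$$

Dividing $\epsilon$ by a constant gives parts (i) and (ii) of Theorem 1.

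The schedule of Theorem 2 works simultaneously for all activations and datasets with given $K_1,K_2,\rho$. The next theorem bounds every schedule with this property, even if the best iterate may be selected.

**Theorem 5 (Lower Bound).** *There are absolute constants $\rho_0,c>0$ with the following property. Fix an even $m$, $\beta\in[0,1)$, $\epsilon\in(0,1/2)$ and positive numbers $\eta_0,\dots,\eta_{T-1}$. Let $d=5$, and let $\mu_0$ be the point mass at $0$. Suppose that, for every activation and finite training set satisfying Assumption 1 with $K_1=K_2=1$ and $\rho=\rho_0$, some iterate $\Theta^{(t)}$ with $t\le T$ has training error at most $\epsilon$. Then*
$$T\ge c\left(\frac{\log(1/\epsilon)}{\log(m+\log(1/\epsilon))}\right)^2 .$$
*If all $\eta_t$ are equal, then also $T\ge c/(m\epsilon)$.*

This is a worst-case statement: the hard activation and training set, including its size, may depend on the schedule. It assumes no monotonicity of the rates or of the loss.

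### 4.3 Proof Idea

Use the coordinates $w=K_1m^{1/2-\beta}(\Theta-\Theta^{(0)})$, in which gradient descent reads $w_{t+1}=w_t-\alpha_t\nabla\mathcal L(w_t)$ with $w_0=0$. For any example in the unit ball, (A1) and (A3) show that $\phi(w)=yf_\Theta(x)$ satisfies
$$\phi(0)=0,\qquad\|\nabla\phi\|\le1,\qquad\|\nabla^2\phi\|\le\kappa .\tag{5}$$
In particular $\|\nabla\mathcal L\|\le G$. Write $\phi_i$ for the function of the $i$th example. By Lemma 1, with high probability there is a vector $u$ with
$$\|u\|\le1,\qquad\langle\nabla\phi_i(0),u\rangle\ge2\gamma\quad\text{for all }i.\tag{6}$$

The first proposition is a perceptron argument in the style of [21, 2, 9]. It restricts the lengths of the steps but does not require descent.

**Proposition 1.** *Assume (5) and (6), and let $q\ge1$ satisfy $25\kappa q\le\gamma^2$. Suppose that $\|w_{s+1}-w_s\|\le q$ for $s<t$ and that $\sum_{s<t}\alpha_s\le e^qq^2/\gamma^2$. Then*
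$$\|w_t\|\le\frac{5q}\gamma,\qquad\gamma G(w_t)\le\|\nabla\mathcal L(w_t)\|,\qquad\sum_{s<t}\alpha_sG(w_s)\le\frac{5q}{\gamma^2},\qquad\sum_{s<t}\alpha_s\mathcal L(w_s)\le\frac{11q^2}{\gamma^2}.$$

The second says that a block, which has only about $\sqrt\tau$ iterations, acts like one stable step with rate $\alpha\tau$.

**Proposition 2.** *Assume (5), and let $\xi=c_*(J+1)^{-12}$ with $c_*=c_*(a)$ sufficiently small. Suppose that*
$$\alpha G(w)\le1,\qquad\alpha\tau\|\nabla\mathcal L(w)\|\le c\xi,\qquad4\kappa\tau\le\xi .$$
*Then a block with base rate $\alpha$ started at $w$ has path length at most $1/2$, and its endpoint $w^+$ satisfies*
$$\|\nabla\mathcal L(w^+)\|\le(1+C\kappa\tau)\|\nabla\mathcal L(w)\|,\qquad\mathcal L(w^+)\le\mathcal L(w)-\frac{\alpha\tau}{16}\|\nabla\mathcal L(w^+)\|^2 .$$

Together they show that each epoch halves an a priori bound on $\|\nabla\mathcal L\|$. The curvature is of order at most $G\le\|\nabla\mathcal L\|/\gamma$, so the base rate can then be doubled without looking at the data. There are about $\log(1/\epsilon)$ epochs, each with about $\gamma^{-2}\tau^{-1/2}\log(1/\epsilon)$ iterations, and $\tau$ can be almost $1/\gamma$.

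For the lower bound, we construct a rare misclassified example that lowers the margin of a more frequent example by order $\log(1/\epsilon)$ while the cumulative learning rate doubles. If this doubling takes few iterations, the frequent example causes one very long step. That step moves the rare example permanently into a flat region of the activation.

## 5 Conclusion

Under neural tangent separability, predetermined learning rates train a network of logarithmic width in $O(\log^2(1/\epsilon))$ iterations, with a nearly optimal sample size. The exponent $2$ cannot be lowered for the training problem at such widths, whereas adaptive rates remove the dependence on $\epsilon$. These bounds count full-batch iterations, and they do not improve the per-example gradient count of one-pass stochastic gradient descent [2]. We do not know whether the margin exponent $3/2$ is optimal, or whether Theorem 2 extends to ReLU networks.

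# Appendix

## A Auxiliary Results

The first lemma is the concentration step of [1].

**Lemma 1.** *Under Assumption 1 and the first inequality of (3), condition (6) holds with probability at least $1-\delta/2$.*

*Proof.* Take $u=m^{-1/2}(a_rv(\theta_r^{(0)}))_{r=1}^m$. Then $K_1\langle\nabla\phi_i(0),u\rangle$ is an average of $m/2$ independent variables in $[-K_1,K_1]$, each with mean at least $\rho$. By Hoeffding's inequality, it is below $\rho/2$ with probability at most $\exp(-m\rho^2/(16K_1^2))\le\delta/(2n)$. Take a union bound over $i$. ∎

**Lemma 2 (Larsen and Schalburg [22]).** *Consider $n$ independent samples from a distribution of labeled points $(Z,Y)$ with $\|Z\|\le1$. With probability at least $1-\delta$, for every unit vector $w$ and every $\gamma'\in[n^{-1/2},1]$,*
$$\mathbb P[Y\langle w,Z\rangle\le0]\le\hat e+C\left(\sqrt{\hat e\Big(\frac{\log(e/\hat e)}{\gamma'^2n}+\frac{\log(e/\delta)}n\Big)}+\frac{\log(e\gamma'^2n)}{\gamma'^2n}+\frac{\log(e/\delta)}n\right).$$
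*Here $\hat e$ is the fraction of samples with $Y\langle w,Z\rangle\le\gamma'$, and $C$ is absolute.*

## B Proofs of Main Results

We work on the event (6). Whenever $q=O(\log(1/\epsilon))$, the second inequality of (3) makes $\kappa q/\gamma^2$ as small a constant as we need.

**Proof of Theorem 2.** Since $\tau\le1/\gamma$, we have $R\tau\le152q/(c_0\gamma^2)$ for $c_0\le 1$. We fix the constants in the following order.

First, $\tau\gamma\le\gamma^a\le C\xi$, because $J\le\log(1/\gamma)$. Choose $c_0\le1/2$ so that $2c_0\tau\gamma\le c\xi$, with $c$ as in Proposition 2.

Second, Lemma 3 below gives $\sum_th_t\le C\tau$. The sum of all rates in the schedule is therefore at most $CR\tau c_0\gamma2^E\le Cq^2/(\gamma^2\epsilon)$. Choose $C_2\ge e$ so that this is at most $e^qq^2/\gamma^2$.

Third, choose the constant in (3) so that $25\kappa q\le\gamma^2$, $4\kappa\tau\le\xi$ and $(1+C\kappa\tau)^{2R}\le2$.

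We prove by induction that Proposition 2 applies to every block, and that
$$\|\nabla\mathcal L\|\le2^{-\ell}\quad\text{at the start of epoch }\ell .\tag{7}$$
For $\ell=0$, (7) follows from $G\le1$.

Consider a block of epoch $\ell$, with base rate $\alpha=c_0\gamma2^\ell$ and starting point $w$. Proposition 2, applied to the earlier blocks, gives $\|\nabla\mathcal L(w)\|\le2\cdot2^{-\ell}$ and shows that all earlier steps have length at most $1/2$. Proposition 1 then gives $\alpha G(w)\le2c_0\le1$. Also $\alpha\tau\|\nabla\mathcal L(w)\|\le2c_0\tau\gamma\le c\xi$. Hence Proposition 2 applies to this block too.

The loss is nonincreasing along block endpoints. Inside a block it is at least half its starting value, since $\log\mathcal L$ is $1$-Lipschitz. Let $\mathcal L_{\rm mid}$ be the loss after $R$ blocks of the epoch. Since $\sum_th_t\ge\tau$ by Lemma 3, Proposition 1 gives
$$\mathcal L_{\rm mid}\le\frac{22q^2}{\gamma^2R\tau\alpha}.\tag{8}$$
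Sum the descent inequality over the other $R$ blocks. One of their endpoints must satisfy
$$\|\nabla\mathcal L\|\le\Big(\frac{16\mathcal L_{\rm mid}}{R\tau\alpha}\Big)^{1/2}\le\frac{19q}{\gamma R\tau\alpha}\le2^{-\ell-2}.$$
The rest of the epoch increases this norm by a factor of at most $2$. This proves (7) for $\ell+1$.

In the last epoch, (8) yields $\mathcal L(w_T)\le44q/(76\gamma2^E)\le\epsilon$. Proposition 1 gives (4). Finally, we have $k\le\tau^{1/2+a}$ by Lemma 3, $\tau\ge\gamma^{-(1-a)}/\Lambda$, and $E\le C\gamma^{-a/2}\log(1/\epsilon)$. Therefore
$$T=2REk\le C\gamma^{-2+(1-a)(1/2-a)-a/2}\log^2(1/\epsilon)\le C\gamma^{-3/2-2a}\log^2(1/\epsilon).\qquad∎$$

**Proof of Theorem 3.** Let $q=\log(6/\epsilon)$. Then $\alpha_t=q/G(w_t)$, so every step has length at most $q$. Suppose that $G(w_s)>\epsilon$ for all $s<t$, where $t\le6/\gamma^2$. Then $\sum_{s<t}\alpha_s\le e^qq/\gamma^2$, and Proposition 1 gives $tq\le5q/\gamma^2$. This is impossible for $t=\lfloor5/\gamma^2\rfloor+1$. Hence $T\le5/\gamma^2=80K_1^2/\rho^2$, and Proposition 1 also gives (4). ∎

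**Proof of Theorem 4.** Let $\lambda=\log(1/\epsilon)$ and $w=w_T$. For both methods, $G(w)\le\epsilon^2$ and $\|w\|\le C\lambda/\gamma$. Since $g(\lambda)\ge\epsilon/2$, at most a fraction $2\epsilon$ of the sample has $\phi_i(w)\le\lambda$. For every example in the unit ball, (5) and (3) give
$$|\phi(w)-\langle\nabla\phi(0),w\rangle|\le\kappa\|w\|^2/2\le\lambda/4 .$$

Condition on the initialization. Map each example to $Z=(\nabla\phi(0),1)/\sqrt2$ with label $+1$, and let $\bar w$ be the unit vector in the direction of $(w,-\lambda/4)$. Then $\phi(w)\le0$ implies $\langle\bar w,Z\rangle\le0$. Also, $\phi(w)>\lambda$ implies $\langle\bar w,Z\rangle>\gamma'$, where $\gamma'=c\gamma$.

Apply Lemma 2 with failure probability $\delta/2$ and $\hat e\le2\epsilon$. The condition on $n$ gives $\gamma'^2n\ge\epsilon^{-1}\log(e/\epsilon)$ and $n\ge\epsilon^{-1}\log(2e/\delta)$, so every term of the bound is $O(\epsilon)$. ∎

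## C Proofs for Global Convergence

### C.1 Proof of Proposition 1

If $\|w\|\le5q/\gamma$, then $\kappa\|w\|\le\gamma$ and $\kappa\|w\|^2\le q$. By (5) and (6),
$$\langle-\nabla\mathcal L(w),u\rangle\ge\gamma G(w),\qquad\langle\nabla\phi_i(w),w\rangle\le\phi_i(w)+q/2 .\tag{9}$$
Convexity gives $l(z)-g(z)(q-z)\le l(q)\le e^{-q}$. Hence, for such $w$,
$$\langle-\nabla\mathcal L(w),w\rangle\le\tfrac32qG(w)-\mathcal L(w)+e^{-q}.$$

Assume inductively that $\|w_s\|\le5q/\gamma$ for $s<t$, and let $Z=\sum_{s<t}\alpha_sG(w_s)$. Expand $\|w_{s+1}\|^2$, use $\|w_{s+1}-w_s\|^2\le q\alpha_sG(w_s)$, and sum over $s$. This gives
$$\|w_t\|^2+2\sum_{s<t}\alpha_s\mathcal L(w_s)\le4qZ+2q^2/\gamma^2 .\tag{10}$$
By (9), $\gamma Z\le\langle w_t,u\rangle\le\|w_t\|$. Thus $x=\gamma\|w_t\|/q$ satisfies $x^2\le4x+2$, so $x\le5$. This closes the induction and bounds $Z$. The other two claims follow from (9) and (10). ∎

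### C.2 Scalar Estimates for a Block

**Lemma 3.** *The sequence $W_j$ has at most $\tau_j^{1/2+a}$ entries, and their sum lies in $[\tau_j,C\tau_j]$. For $\lambda\in[0,1]$,*
$$\prod_{h\in W_j}|1-h\lambda|\le\frac1{1+\tau_j\lambda}.\tag{11}$$

*Proof.* We first check that $|F(x)|\le(1+x)^{2b}/(1+\Lambda x)$ for all $x\ge0$.

If $x\le1/c_1$, all factors in (1) lie in $[0,1]$. Since $c_1\ge b^2/\pi^2\ge\Lambda$, we get $0\le F(x)\le1-c_1x\le1/(1+\Lambda x)$.

If $x\ge1/c_1$, then $b^2x\ge4$, and so $b^2x\ge1+\Lambda x$. Moreover $|T_b(1-2x)|\le\max\{1,(4x)^b\}\le(1+x)^{2b}$. The claim follows from (1).

Now (11) follows by induction with $x=\tau_{j-1}\lambda$, because $W_j$ contains $2b$ copies of $W_{j-1}$. Comparing derivatives in (11) at $0$ shows that the sum $\Sigma_j$ of the entries is at least $\tau_j$. The recursion $\Sigma_j\le2b\Sigma_{j-1}+b^3\tau_{j-1}$ and $\Lambda\ge4b$ give $\Sigma_j\le C\tau_j$. The length is at most $(3b)^j\le\tau_j^{1/2+a}$. ∎

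We assign a *level* to each index of $W_J$. Copies of $W_0$ have level $0$, and the entries $c_i\tau_{j-1}$ introduced in (2) have level $j$. Add two endpoints $0$ and $k+1$ of level $\infty$. For $0\le s<t\le k+1$, define
$$P_{s,t}(\lambda)=\prod_{s<r<t}(1-h_r\lambda),\qquad D(s,t)=1+\sum_{s<r<t}h_r,$$
$$\Gamma(s,t)=\frac1{D(s,t)},\qquad N(s,t)=\max_{\lambda\in[0,1]}\Big(\lambda+\frac1\tau\Big)|P_{s,t}(\lambda)| .$$
For two such kernels, let $(N*N')(s,t)=\sum_{s<r<t}N(s,r)\,h_r\,N'(r,t)$. This product is associative.

An entry of level $j$ lies between $c\tau_j$ and $C\tau_j$. The construction has two further properties.

* **(S1)** An index $r$ of level $j\ge1$ has a copy of $W_{j-1}^2$ immediately on each side. Hence $h_r\le CD(s,r)$ whenever $s<r$ has level at least that of $r$, and likewise on the right. This inequality is trivial at level $0$.
* **(S2)** An interval whose levels are at most $j$ lies within four consecutive copies of $W_j$. Its entries therefore sum to at most $C\tau_j$.

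Call the open interval $(s,t)$ *anchored* if one of its endpoints has level at least that of every interior index.

**Lemma 4.** *If $(s,t)$ is anchored, then $|P_{s,t}(\lambda)|\le C/(1+\lambda D(s,t))$ on $[0,1]$. For all intervals, $N\le C(\Gamma+\Gamma*\Gamma)$.*

*Proof.* The sequence $W_J$ is a palindrome, so we may assume that the anchor is $s$. If there is no interior index of positive level, then $D\le5$ and the first claim is trivial. Otherwise, let $j\ge1$ be the highest interior level.

Call an entry of level $i\ge1$, together with the copy of $W_{i-1}^2$ just before it, a *unit of level $i$*. Our interval starts at the beginning of a copy of $W_{j-1}$. By (S1) and (S2), it consists of between $1$ and $4b$ units of level $j$, some complete copies of $W_{j-1}$, and a proper prefix of $W_{j-1}$. If that prefix is nonempty, it consists of at most $b$ units of level $j-1$, complete copies of $W_{j-2}$, and a proper prefix of $W_{j-2}$. Continuing in this way partitions the interval into complete copies and at most $4b$ units of each level.

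By (11), a complete copy contributes a factor of modulus at most $1$. With $x=\tau_{i-1}\lambda$, a unit of level $i$ contributes at most
$$\max_{1\le c'\le b^2}\frac{|1-c'x|}{(1+x)^2}\le\frac{b^2}{1+x}.$$
Its contribution is at most $1$ unless $b^{-2}<x<b^2$. For fixed $\lambda$, only $C$ levels satisfy this condition. Hence all factors other than one chosen unit of level $j$ have product at most $C$. The chosen unit contributes at most $b^2/(1+\tau_{j-1}\lambda)$, and (S2) gives the first claim.

For an empty interval, $N\le2=2\Gamma$. For a nonempty one, take an interior index $r$ of highest level. Both $(s,r)$ and $(r,t)$ are anchored. Write $D_1=D(s,r)\le C\tau$ and $D_2=D(r,t)$, and note that $D_2\le Ch_r$ by (S2). Then
$$\Big(\lambda+\frac1\tau\Big)|P_{s,t}(\lambda)|\le C\,\frac{\lambda+1/\tau}{1+\lambda D_1}\cdot\frac{1+h_r\lambda}{1+\lambda D_2}\le\frac{Ch_r}{D_1D_2}\le C(\Gamma*\Gamma)(s,t).\qquad∎$$

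**Lemma 5.** *There is $\Xi=C(J+1)^4\ge1$ such that $N^{*p}(0,k+1)\le\Xi^p/\tau$ for all $p\ge1$.*

*Proof.* Let $s<t$ have levels at least $j$, and let $r\in(s,t)$ have level $j$. By (S1), $D(s,t)\le C(D(s,r)+D(r,t))$, so
$$\Gamma(s,r)h_r\Gamma(r,t)\le C\,\Gamma(s,t)\Big(\frac{h_r}{D(s,r)}+\frac{h_r}{D(r,t)}\Big).$$
Again by (S1), $h_r/D(s,r)\le C\log\big(D(s,r+1)/D(s,r)\big)$. These logarithms are nonnegative and, over all $r\in(s,t)$, sum to $\log D(s,t)\le C(J+1)$. The other term is symmetric. Therefore
$$\sum_{r\in(s,t)\text{ of level }j}\Gamma(s,r)h_r\Gamma(r,t)\le C(J+1)\Gamma(s,t).\tag{12}$$

The quantity $\Gamma^{*p}(0,k+1)$ is a sum over chains $0<r_1<\dots<r_{p-1}<k+1$. Fix the level of each $r_i$, which can be done in $(J+1)^{p-1}$ ways. Use (12) to sum out a position of lowest level, and repeat until no position remains. This gives
$$\Gamma^{*p}(0,k+1)\le\big(C(J+1)^2\big)^{p-1}\Gamma(0,k+1)\le\big(C(J+1)^2\big)^{p-1}/\tau .$$
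By Lemma 4, $N^{*p}$ is at most $C^p$ times a sum of $2^p$ powers $\Gamma^{*p'}$ with $p'\le2p$. The claim follows. ∎

### C.3 Products of Non-commuting Matrices

Put $\zeta=2\xi\Xi^3$. By the choice of $c_*$, we may take $\zeta\le1$ to be as small a constant as we wish.

**Lemma 6.** *Let $0\preceq H\preceq I$, $B=H+I/\tau$ and $0\le\omega\le\xi/\tau$. Let $A_1,\dots,A_k$ be symmetric matrices with*
$$|\langle(A_t-H)x,y\rangle|\le\xi\|x\|_H\|y\|_H+\omega\|x\|\|y\|\quad\text{for all }x,y.\tag{13}$$
*Put $M_t=(I-h_{t-1}A_{t-1})\cdots(I-h_1A_1)$, with $M_1=I$. Then*

*(i) $\sum_{t\le k}h_t\|B^{1/2}(M_t-P_{0,t}(H))B^{1/2}\|\le\zeta$ and $\sum_{t\le k}h_t\|M_t\|\le C\tau$;*

*(ii) $\|B^{1/2}M_{k+1}B^{1/2}\|\le2/\tau$;*

*(iii) $\|M_{k+1}\|\le1+C\tau\omega$.*

*Proof.* Let $X_t=A_t-H$ and $B'=H+(\omega/\xi)I\preceq B$. By (13) and Cauchy–Schwarz,
$$|\langle X_tx,y\rangle|\le\xi\|x\|_{B'}\|y\|_{B'}\le\xi\|x\|_B\|y\|_B .\tag{14}$$
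Expand $M_t=\sum_{p\ge0}(-1)^pM_t^{(p)}$, where $M_t^{(0)}=P_{0,t}(H)$ and
$$M_t^{(p)}=\sum_{0<s_1<\dots<s_p<t}P_{s_p,t}(H)\,h_{s_p}X_{s_p}\,P_{s_{p-1},s_p}(H)\cdots h_{s_1}X_{s_1}\,P_{0,s_1}(H).$$
Since $\|B^{1/2}P_{s,t}(H)B^{1/2}\|\le N(s,t)$, (14) gives
$$\|B^{1/2}M_t^{(p)}B^{1/2}\|\le\xi^pN^{*(p+1)}(0,t).\tag{15}$$

(i) Taking $\lambda=0$ shows that $\tau N(t,k+1)\ge1$. By (15) and Lemma 5, the first sum is at most
$$\tau\sum_{p\ge1}\xi^pN^{*(p+2)}(0,k+1)\le\sum_{p\ge1}\xi^p\Xi^{p+2}\le\zeta .$$
The interval $(0,t)$ is anchored, so $\|P_{0,t}(H)\|\le C$. Together with $B\succeq I/\tau$, this gives the second bound.

(ii) The term $p=0$ is at most $1/\tau$ by (11). The other terms sum to at most $\sum_{p\ge1}\xi^p\Xi^{p+1}/\tau\le\zeta/\tau$.

(iii) Let $x,y$ be unit vectors, and define
$$V=\tfrac12\sum_{z\in(x,y)}\langle z,(I+\tau H)^{-1}z\rangle,\qquad U=\tfrac12\sum_{z\in(x,y)}\langle z,\tau H(I+\tau H)^{-2}z\rangle ,$$
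where each sum has the two terms $z=x$ and $z=y$. Then $U+V\le1$. By (11), $|\langle M^{(0)}_{k+1}x,y\rangle|\le V$.

In each of the seminorms $\|\cdot\|_H$ and $\|\cdot\|_{B'}$, the vector $P_{s,t}(H)z$ is at most $N(s,t)$ times as long as $B^{-1}z$. Moreover,
$$\|B^{-1}x\|_H\|B^{-1}y\|_H\le\tau U,\qquad\|B^{-1}x\|_{B'}\|B^{-1}y\|_{B'}\le\tau(U+\tau\omega/\xi).$$
For $p=1$, use (13), Lemma 5 and the fact that $(0,s)$ and $(s,k+1)$ are anchored. This gives
$$|\langle M_{k+1}^{(1)}x,y\rangle|\le\xi\Xi^2U+C\tau\omega .$$
For $p\ge2$, use (14) with the $B'$-seminorm at the two ends of the product and the $B$-norm elsewhere. This gives
$$|\langle M_{k+1}^{(p)}x,y\rangle|\le\xi^p\Xi^{p+1}(U+\tau\omega/\xi).$$
Summing over $p$ yields $|\langle M_{k+1}x,y\rangle|\le V+\zeta U+(C+\zeta)\tau\omega\le1+C\tau\omega$. ∎

### C.4 Proof of Proposition 2

Let $\mathcal F=\alpha\mathcal L$ and $p=\nabla\mathcal F(w)$. Denote the iterates of the block by $v_1=w,\dots,v_{k+1}=w^+$. We have
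$$\nabla^2\mathcal F=\frac\alpha n\sum_i\big(l''(\phi_i)\nabla\phi_i\nabla\phi_i^\top-g(\phi_i)\nabla^2\phi_i\big).$$
Set $H=\frac\alpha n\sum_il''(\phi_i(w))\nabla\phi_i(w)\nabla\phi_i(w)^\top$. Then $0\preceq H\preceq\alpha G(w)I\preceq I$.

*Hessians near $w$.* Suppose that $\|v-w\|\le\xi/2$. Between $w$ and $v$, each $l''(\phi_i)$ changes by a relative amount of at most $\xi$. With the gradients held at $w$, this change is bounded by the first term of (13). Each matrix $\nabla\phi_i\nabla\phi_i^\top$ changes by at most $\kappa$ in norm, and $\alpha G(v)\le2$. So the remaining part of $\nabla^2\mathcal F(v)-H$ has norm at most $4\kappa$. Thus $\nabla^2\mathcal F(v)$ satisfies (13) with $\omega=4\kappa$, and so does any average of such Hessians.

*Path length.* Suppose that $v_1,\dots,v_t$ lie in this ball. For $s<t$, let $A_s$ be the average of $\nabla^2\mathcal F$ over the segment $[v_s,v_{s+1}]$. For $s\ge t$, let $A_s=H$. Then $\nabla\mathcal F(v_s)=M_sp$ for $s\le t$, and Lemma 6(i) gives
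$$\sum_{s\le t}\|v_{s+1}-v_s\|\le C\tau\|p\|\le\xi/2 .$$
By induction the whole block stays in the ball, and its path length is at most $\xi/2$. From now on, let every $A_s$ be the average Hessian on its segment. Then $\nabla\mathcal F(w^+)=M_{k+1}p$, and Lemma 6(iii) gives the bound on the gradient.

*Descent.* Write $P=P_{0,k+1}$ and $Q(\lambda)=\sum_th_tP_{0,t}(\lambda)=(1-P(\lambda))/\lambda$. By Lemmas 3 and 4, $|Q(\lambda)|\le\min\{C\tau,2/\lambda\}\le C/(\lambda+1/\tau)$. Put
$$\Delta=w^+-w=-\sum_th_tM_tp,\qquad\Delta_0=-Q(H)p,\qquad\chi=\|p\|_{B^{-1}} .$$
Then $\|\Delta_0\|_B\le C\chi$, and $\|\Delta-\Delta_0\|_B\le\zeta\chi$ by Lemma 6(i). By (11),
$$Q-\frac{\lambda Q^2}2=\frac{1-P^2}{2\lambda}\ge\frac1{2(\lambda+1/\tau)},$$
so $\langle p,\Delta_0\rangle+\frac12\|\Delta_0\|_H^2\le-\chi^2/2$. Taylor's formula and (14) now give
$$\mathcal F(w^+)-\mathcal F(w)\le\langle p,\Delta\rangle+\tfrac12\|\Delta\|_H^2+\tfrac\xi2\|\Delta\|_B^2\le-\tfrac12\chi^2+C(\zeta+\xi)\chi^2\le-\tfrac14\chi^2$$
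when $c_*$ is small. Finally, Lemma 6(ii) gives $\|\nabla\mathcal F(w^+)\|^2\le\tau\|M_{k+1}p\|_B^2\le4\chi^2/\tau$. Combine the last two inequalities and divide by $\alpha$. ∎

## D Proof of the Lower Bound

In this appendix all constants are absolute, and the notation is local.

### D.1 Reduction to a Linear Recursion

Fix an odd $\mathcal C^2$ function $\sigma_1$ with $0\le\sigma_1'\le1$ and $|\sigma_1''|\le1$, such that $\sigma_1'=1$ on $[-1,1]$ and $\sigma_1'=0$ outside $[-3,3]$. For $R\ge1$, the activation $\sigma_R(u)=R\sigma_1(u/R)$ satisfies (A1) with $K_1=K_2=1$.

Our training sets consist of points $z_i/3$ with label $+1$ and frequencies $p_i$, where $z_i\in\mathbb R^4$, $\|z_i\|\le3$ and $\sum_ip_i<1$. The remaining frequency is placed on $e_5$. That point affects only the fifth coordinate, and we ignore it. We use two fixed, linearly independent families $(z_i)$. Hence (A4) holds with a constant map $v$ and an absolute $\rho_0>0$.

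By symmetry, $\theta_r^{(t)}=a_r\theta^{(t)}$ for a single vector $\theta^{(t)}$. Put $w_t=m^{1-\beta}\theta^{(t)}/3$, $\alpha_t=m^{1-2\beta}\eta_t/9$ and $\psi(u)=m^{1-\beta}\sigma_R(u/m^{1-\beta})$. The output on $z_i/3$ is $\psi(\langle w_t,z_i\rangle)$, and
$$w_{t+1}=w_t+\alpha_t\sum_ip_i\,g\big(\psi(\langle w_t,z_i\rangle)\big)\,\psi'(\langle w_t,z_i\rangle)\,z_i .\tag{16}$$
From now on, $w_t$ denotes the solution of the linear recursion
$$w_{t+1}=w_t+\alpha_t\sum_ip_i\,g(\langle w_t,z_i\rangle)\,z_i,\qquad w_0=0,\tag{17}$$
in which we allow real frequencies.

**Lemma 7.** *Assume the hypothesis of Theorem 5. Let $z$ be one of the $z_i$, with frequency greater than $\epsilon$ and nonpositive inner product with all the others. Let $s\le T$ and $K\ge m$. Suppose that $\langle w_j,z\rangle<0$ and $\|w_j\|<K$ for $1\le j\le s$. Then $s<T$ and $\langle w_{s+1},z\rangle\ge-9K$.*

*Proof.* Suppose not. All the inequalities involved are then strict, so by continuity we may take the frequencies to be rational. They are realized by a finite training set with repetitions.

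Choose $R$ with $m^{1-\beta}R=3K$. Then (16) and (17) agree up to time $\min\{s+1,T\}$, and $z$ is misclassified up to that time. If $s<T$, its score at time $s+1$ is below $-9K$, where $\psi'$ vanishes. In (16) the other points can only lower this score, so it stays below $-9K$. In both cases every iterate has training error greater than $\epsilon$, a contradiction. ∎

We also need an elementary estimate. Suppose that $Y_0=0$ and $Y_{j+1}=Y_j+\mu\alpha_jg(u_j)$, with $u_j\le Y_j+1$ for $j<s$. Since $e^Yg(Y+1)\ge1/4$ for $Y\ge0$, we have $e^{Y_{j+1}}\ge e^{Y_j}+\mu\alpha_j/4$. Therefore
$$e^{Y_s}\ge1+\frac\mu4\sum_{j<s}\alpha_j .\tag{18}$$

### D.2 Proof of Theorem 5

Let $L=28\cdot128$ and $S_0=32L^2$. Put
$$S_t=S_0+\sum_{s<t}\alpha_s,\qquad r_t=\alpha_t/S_t,\qquad M=m+\log(1/\epsilon).$$
The initial training error is $1$, so $T\ge1$. By decreasing $c$, we may therefore assume that $\epsilon$ is small.

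**Step 1: the cumulative rate must become large, and it cannot jump.** Suppose that $t\le T$ and $S_t\le1/(32\epsilon)$. Use the points $e_1$ and $z=e_2-e_1$, with frequencies $1/S_t$ and $2\epsilon$. Write $w_s=A_se_1+D_sz$.

For $s\le t$ we have $A_s\le1$, so $g(\langle w_s,e_1\rangle)\ge1/4$. Hence, for $s\le\min\{t+1,T\}$,
$$A_s\ge\frac{S_s-S_0}{4S_t}\ge4D_s,\qquad\langle w_s,z\rangle=2D_s-A_s\le-A_s/2 .$$
Also $\|w_s\|\le1$ for $s\le t$. Lemma 7 with $K=m$ gives
$$S_t\le1/(32\epsilon)\quad\Longrightarrow\quad t<T\ \text{ and }\ r_t\le72m .\tag{19}$$
In particular $S_T>1/(32\epsilon)$ and $\alpha_0\le72mS_0$. This proves the claim for a constant rate.

For the general claim, we may assume that $T\le M^2$ and that $\log(1/\epsilon)\ge C_0\log M$ for a large constant $C_0$, since otherwise there is nothing to prove. In particular, $M$ is large. We will show the following.

**Claim.** *If $S=S_{t_1}\in[\epsilon^{-1/4},\epsilon^{-1/2}]$, then at least $\log(2S)/(16\log(1+M^3))$ indices $t$ satisfy $S_t\in[S/2,2S]$.*

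By (19), consecutive values of $S_t$ in this range have ratio at most $M^2$. So there are $\Omega(\log(1/\epsilon)/\log M)$ choices of $t_1$ whose intervals $[S/2,2S]$ are disjoint. The claim therefore implies the theorem.

**Step 2: a short interval contains a dominant step.** Suppose that the claim fails. Let
$$p_0=\frac{\log(2S)}{2S},\qquad Q_t=\sum_{s<t}\alpha_se^{p_0S_s/4}.$$
At the first index with $S_t\ge S/2$, we have $0<Q_t\le Se^{p_0S/8}$. At the first index with $S_t>2S$, we have $Q_t\ge Se^{p_0S/4}$. The ratio of these bounds is $(2S)^{1/16}$. Hence some $t$ with $S_t\in[S/2,2S]$ satisfies $Q_{t+1}\ge(1+M^3)Q_t$. Fix this $t$. For every $p\ge p_0$,
$$\sum_{s<t}\alpha_se^{-p(S_t-S_s)/4}\le\alpha_t/M^3 .\tag{20}$$
Taking $p=p_0$ also gives $\alpha_t\ge(S/4)(2S)^{-1/4}\ge M^7$.

**Step 3: four points.** Put $N=\max\{\log(2S),\max_{s<t}r_s\}\le72M$ and $p_1=128N/S$. If $N=\log(2S)$, let $\mu=4/S_0$. Otherwise choose $s_*<t$ with $r_{s_*}=N$, and let $\mu=4/S_{s_*}$.

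For $p\in[p_0,p_1]$, use the points in the following table. Write $w_s=A_sz_1+D_sz_2+2L^2Y_sz_3+B_sz_4$. All four coefficients start at $0$ and increase with $s$.

| Point | Frequency | Score $\langle w_s,z_i\rangle$ |
|---|---|---|
| $z_1=e_1$ | $4/S_0$ | $A_s+2B_s$ |
| $z_2=e_2$ | $p$ | $D_s-LY_s-B_s$ |
| $z_3=(e_3-e_2)/(2L)$ | $2L^2\mu$ | $Y_s-D_s/(2L)$ |
| $z_4=2e_1-e_2-e_3+e_4$ | $M^{-4}$ | $u_s:=2A_s-D_s+7B_s$ |

The frequencies sum to less than $1$, and $p>\epsilon$. We show that
$$Y_s\ge\frac{N(S_s-S_0)}{28S}\qquad(s\le t).\tag{21}$$

If $N=\log(2S)$, then (18) gives $Y_s\ge\log(S_s/S_0)$. Concavity of the logarithm on $[S_0,2S]$ gives (21).

Otherwise, for $s\le s_*$, (18) gives $Y_s\ge(S_s-S_0)/(2S_{s_*})$. This implies (21), because $N\le2S/S_{s_*}$. Furthermore $Y_{s_*}\le4$, so for $s>s_*$ we have $Y_s\ge4Ng(4)\ge N/14$. This implies (21) as well.

By (21), $D_s\le p_1(S_s-S_0)\le LY_s$. Thus $z_2$ has negative score at times $1,\dots,t$, and
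$$D_t-D_s\ge p(S_t-S_s)/2\qquad(s\le t).\tag{22}$$
Also, the score of $z_3$ is at least $Y_s/2$ for $s\le t$.

**Step 4: consequences of $B_t\le1/2$.** Assume in this step that $B_t\le1/2$. By (18), $e^{A_s}\ge S_s/S_0$ for $s\le t$. Hence $A_{s+1}-A_s\le4r_s$, and
$$A_t-A_s\le4(S_t-S_s)/S_s,\qquad A_t\le6N .\tag{23}$$
For the second bound, the step on which $A$ first exceeds $N$ adds at most $4N$. All later steps before $t$ add at most $(4/S_0)\cdot2Se^{-N}\le1$ in total.

Next, $D_t\le256N$. If $Y$ first exceeds $2N$ at a time $s+1\le t$, then $\|w_j\|<CM$ for $j\le s$. Lemma 7 with $z=z_2$ then gives $Y_{s+1}\le CM$. The later steps before $t$ add at most $2S\mu e^{-N}\le1$ to $Y$. In every case, therefore, $\|w_j\|<CM$ for $j\le t$.

Apply Lemma 7 once more, now at time $t$. By (19), $D_{t+1}\le p_1S_{t+1}\le CM^2$, so
$$M^{-4}\alpha_tg(u_t)\le B_{t+1}\le D_{t+1}+CM\le CM^2 .$$
Since $\alpha_t\ge M^7$, this forces $g(u_t)<1/2$. Consequently
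$$u_t>0,\qquad M^{-4}\alpha_te^{-u_t}\le CM^2 .\tag{24}$$

**Step 5: a contradiction by continuity in $p$.** Call an index $s<t$ *early* if $pS_s\le32+\log S_s$. If $s$ is early and $B_s\le1/2$, then (18) gives $u_s\ge2\log(S_s/S_0)-32-\log S_s$. It follows that
$$B_{s+1}-B_s\le CM^{-4}r_s\le CM^{-3}.$$
Since $T\le M^2$, these increments total at most $1/8$. We now establish three facts.

*At $p=p_0$, we have $B_t\le1/8$.* The function $(\log x)/x$ decreases on $[S_0,2S]$, so every $s<t$ is early. The bound follows by induction on $s$.

*At $p=p_1$, we have $B_t>1/2$.* Otherwise (22), (23) and $S_t-S_0\ge S/4$ give $u_t\le12N-16N+7/2<0$, contrary to (24).

*For every $p\in[p_0,p_1]$, $B_t\le1/2$ implies $B_t\le1/4$.* If $s$ is not early, then $8/S_s\le p/4$. By (22) and (23),
$$u_s-u_t\ge p(S_t-S_s)/4-7/2 .$$
By (20) and (24), the increments of $B$ at these indices total at most
$$e^{7/2}M^{-4}e^{-u_t}\sum_{s<t}\alpha_se^{-p(S_t-S_s)/4}\le C/M\le1/8 .$$
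Adding the early increments gives $B_t\le1/4$.

By (17), $B_t$ is a continuous function of $p$. It is at most $1/8$ at $p_0$, exceeds $1/2$ at $p_1$, and takes no value in $(1/4,1/2]$. This contradicts the intermediate value theorem, which proves the claim and Theorem 5. ∎
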